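# A SHORT PROOF OF THE BASIC INEQUALITY FOR MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruymgaart & Wellner (1984) bounded the tail of the supremum of the empirical process of i.i.d. vectors in $\mathbb R^d$, taken over the subrectangles of a rectangle $R$, by the tail of one Poisson variable. We deduce their inequality from Doob's maximal inequality, without symmetrization, reflection or Stirling's formula. The proof works for any underlying distribution $F$ and all levels above $F^{1/2}\{R\}$, and it gives the constant $4^{d+1}$ whatever the mass of $R$. The same argument yields Einmahl's sharper exponent.

*AMS subject classifications:* Primary 60E15; Secondary 60G42, 62G30.

*Key words and phrases:* exponential inequalities, rectangles, Poisson process, maximal inequality.

## 1. INTRODUCTION AND BASIC INEQUALITY

Consider independent random vectors $X_1,X_2,\ldots$ in $\mathbb R^d$ with an arbitrary common distribution $F$. Fix $n\in\mathbb N$, and let $K$ be a Poisson $(n)$ variable independent of the $X_i$. For Borel sets $B$, the *empirical process* and its Poisson counterpart are

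$$
\begin{aligned}
U_n\{B\}&=n^{-1/2}\big(\#\{i\le n: X_i\in B\}-nF\{B\}\big),\\
Z_n\{B\}&=n^{-1/2}\big(\#\{i\le K: X_i\in B\}-nF\{B\}\big).
\end{aligned}\tag{1.1}
$$

The points $X_1,\ldots,X_K$ form a Poisson process with mean measure $nF$. In particular, the restrictions of $Z_n$ to disjoint sets are independent.

By a *rectangle* we mean a set $(s_1,t_1]\times\cdots\times(s_d,t_d]$. Throughout, $R$ is a fixed rectangle and

$$
\|U_n\|=\sup_{S\subset R}|U_n\{S\}|,\qquad \|Z_n\|=\sup_{S\subset R}|Z_n\{S\}|,\tag{1.2}
$$

where $S$ runs through rectangles. We take $F\{R\}>0$, since otherwise both suprema vanish a.s. The exponential bounds involve Bennett's function

$$
\psi(x)=2x^{-2}\int_0^x\log(1+u)\,du,\qquad x>0.\tag{1.3}
$$

It decreases from $\psi(0+)=1$, while $x^2\psi(x)$ increases.

Ruymgaart & Wellner (1984, Theorem 1.1) base their study of weighted empirical processes on the following result. If $F$ has Uniform $(0,1)$ marginals, $R\subset[0,1]^d$, $F\{R\}<1$ and $\lambda>(8F\{R\})^{1/2}$, then

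$$
\begin{aligned}
P(\|U_n\|\ge\lambda)&\le 4^{d+1}C\,P(|Z_n\{R\}|\ge\tfrac12\lambda)\\
&\le 2\cdot4^{d+1}C\exp\left(-\frac{\lambda^2}{32F\{R\}}\,\psi\Big(\frac{\lambda}{4F\{R\}n^{1/2}}\Big)\right).
\end{aligned}\tag{1.4}
$$

Here $C\ge1$ depends on $F\{R\}$, is at most $2$ if $F\{R\}\le\frac12$, and tends to $1$ as $F\{R\}\to0$. Theorem 1.1 below contains (1.4) with $C=1$.

Their proof conditions on $K=n$ and applies Stirling's formula. It then centers the Poisson process at its medians, symmetrizes, appeals to the reflection argument of Orey & Pruitt (1973, Lemma 1.2), and undoes the symmetrization. For related maximal inequalities see Wichura (1969). The exponent was later improved by Einmahl (1987, Inequality 2.5), whose bound we recover in Section 2.

Our starting point is the idea behind Ottaviani's inequality: given a large value of $|Z_n\{S\}|$, it is very likely that $|Z_n\{R\}|$ is large too. Doob's inequality, used once for each of the $2d$ faces of $S$, shows that a rare event is seldom made very likely by any $S$. Repeated use of Doob's inequality goes back to Cairoli (1970). The form needed here, Lemma 1.2, is a martingale version of an iteration that Hagelstein & Parissis (2013, Lemma 2) used for geometric maximal operators.

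We begin with two classical facts about a Poisson $(\tau)$ variable $Y_\tau$. For $s\ge0$ we have $Ee^{\pm s(Y_\tau-\tau)}\le\exp(\tau(e^s-1-s))$. Markov's inequality with $s=\log(1+y/\tau)$ therefore gives

$$
P(|Y_\tau-\tau|\ge y)\le2\exp\Big(-\frac{y^2}{2\tau}\,\psi\big(\frac y\tau\big)\Big),\qquad y,\tau>0.\tag{1.5}
$$

For the second fact see Teicher (1955) and, for the monotonicity argument, Janson (2020, (6.20)–(6.21)). We include the proof.

**LEMMA 1.1.** *We have $P(Y_\tau\le\tau)\ge\frac14$ for $\tau\ge0$, and $P(Y_\tau\ge\tau)\ge\frac14$ for $\tau\ge1$.*

PROOF. Put $p_k(t)=e^{-t}t^k/k!$, $a_k=P(Y_k\le k)$ and $b_k=P(Y_k<k)=a_k-p_k(k)$. Since $\frac{d}{dt}P(Y_t\le k)=-p_k(t)$,

$$
a_k-b_{k+1}=\int_k^{k+1}p_k(t)\,dt .
$$

The integrand decreases from $p_k(k)$ to $p_k(k+1)=p_{k+1}(k+1)$, so $b_k\le b_{k+1}$ and $a_{k+1}\le a_k$. For $k\le\tau<k+1$ we obtain $P(Y_\tau\le\tau)\ge b_{k+1}\ge b_1=1/e$. If $k\ge1$, we also obtain $P(Y_\tau\le\tau)\le a_k\le a_1=2/e<\frac34$. Q.E.D.

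The subrectangles of $R$ can be produced one face at a time. For $j=1,\ldots,d$, let $\mathcal H_{2j-1}$ consist of the half-spaces $\{x:x_j>r\}$ and $\mathcal H_{2j}$ of the half-spaces $\{x:x_j\le r\}$, with $r$ rational. Each $\mathcal H_k$ is totally ordered by inclusion. Define the countable classes

$$
\mathcal S_0=\{R\},\qquad \mathcal S_k=\{S\cap H: S\in\mathcal S_{k-1},\ H\in\mathcal H_k\},\quad k=1,\ldots,2d.\tag{1.6}
$$

Approximating all endpoints from above by rationals shows that the suprema in (1.2) may be restricted to $S\in\mathcal S_{2d}$. We write $\mathcal F_B$ for the $\sigma$-field generated by the restriction of $Z_n$ to $B$. Relations between conditional expectations, and between events defined by them, are meant a.s.

**LEMMA 1.2.** *For every event $A\in\mathcal F_R$,*

$$
P\Big(\inf_{S\in\mathcal S_{2d}}P(A^c\mid\mathcal F_S)<4^{-d}\Big)\le4^dP(A).\tag{1.7}
$$

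PROOF. Put $h(S)=P(A^c\mid\mathcal F_S)$ and $A_k=[\inf_{S\in\mathcal S_k}h(S)<2^{-k}]$. Then $A_0=A$, so it suffices to show that $P(A_k)\le2P(A_{k-1})$.

Let $S\in\mathcal S_{k-1}$ and $H\in\mathcal H_k$. The $\sigma$-field $\mathcal F_H$ is generated by $\mathcal F_{S\cap H}\subset\mathcal F_S$ and by $\mathcal F_{H\setminus S}$, which is independent of $\mathcal F_S$. Since $h(S)\ge2^{1-k}$ outside $A_{k-1}$, it follows that

$$
h(S\cap H)=E(h(S)\mid\mathcal F_{S\cap H})=E(h(S)\mid\mathcal F_H)\ge2^{1-k}\big(1-P(A_{k-1}\mid\mathcal F_H)\big).
$$

Consequently

$$
P(A_k)\le P\Big(\sup_{H\in\mathcal H_k}P(A_{k-1}\mid\mathcal F_H)>\tfrac12\Big)\le2P(A_{k-1}).
$$

The last step is Doob's inequality $P(\max_iM_i>c)\le EM_1/c$ for a non-negative martingale, applied along finite subfamilies increasing to $\mathcal H_k$. Q.E.D.

**THEOREM 1.1:** *basic inequality. For any $F$, any $n\in\mathbb N$, any rectangle $R$ with $F\{R\}>0$ and any $\lambda>F^{1/2}\{R\}$,*

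$$
\begin{aligned}
P(\|U_n\|\ge\lambda)&\le4^{d+1}P(|Z_n\{R\}|\ge\tfrac12\lambda)\\
&\le2\cdot4^{d+1}\exp\left(-\frac{\lambda^2}{8F\{R\}}\,\psi\Big(\frac{\lambda}{2F\{R\}n^{1/2}}\Big)\right).
\end{aligned}\tag{1.8}
$$

PROOF. The second inequality is (1.5) with $\tau=nF\{R\}$ and $y=\frac12\lambda n^{1/2}$. We prove the first with $>$ in place of $\ge$ in both events. The stated form then follows by taking left limits in $\lambda$.

By (1.1), $Z_n\ge U_n$ on all sets if $K\ge n$, and $Z_n\le U_n$ on all sets if $K\le n$. Given values of the $X_i$ for which $\|U_n\|>\lambda$, one of these two conditions on $K$ thus forces $\|Z_n\|>\lambda$. Each has probability at least $\frac14$ by Lemma 1.1. Hence, for every $\lambda>0$,

$$
P(\|U_n\|>\lambda)\le4P(\|Z_n\|>\lambda).\tag{1.9}
$$

Let $A=[\,|Z_n\{R\}|>\frac12\lambda\,]$. We may assume that $4P(A)<4^{-d}$, for otherwise the bound to be proved is at least $1$. We claim that, for each $S\in\mathcal S_{2d}$,

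$$
P(A^c\mid\mathcal F_S)\le4P(A)\quad\text{on }[\,|Z_n\{S\}|>\lambda\,].\tag{1.10}
$$

On $[Z_n\{S\}>\lambda]$, the event $A^c$ requires $Z_n\{R\setminus S\}<-\frac12\lambda$. There, by independence and Lemma 1.1,

$$
\begin{aligned}
P(A^c\mid\mathcal F_S)&\le P(Z_n\{R\setminus S\}<-\tfrac12\lambda)\\
&\le4P(Z_n\{R\setminus S\}<-\tfrac12\lambda,\ Z_n\{S\}\le0)\le4P(A).
\end{aligned}
$$

The event $[Z_n\{S\}<-\lambda]$ is empty unless $n^{1/2}F\{S\}>\lambda$. Because $\lambda>F^{1/2}\{S\}$, this entails $nF\{S\}>1$. Lemma 1.1 then gives $P(Z_n\{S\}\ge0)\ge\frac14$, and the last display applies to $-Z_n$. This proves (1.10).

Since $4P(A)<4^{-d}$, (1.10) shows that $[\|Z_n\|>\lambda]$ is contained in the event in (1.7). Its probability is therefore at most $4^dP(A)$, and (1.9) yields $P(\|U_n\|>\lambda)\le4^{d+1}P(A)$. Q.E.D.

**REMARK 1.1:** *comparison with* (1.4). As $x^2\psi(x)$ increases, the exponential in (1.8) is at most that in (1.4). Both inequalities in (1.4) thus hold with $C=1$, over a wider range of $\lambda$, and without conditions on the marginals or an upper bound on $F\{R\}$. We have quoted the middle term of (1.4) with $\frac12\lambda$, as it reads in the statement available to us. The proof of Ruymgaart & Wellner ends with $\frac14\lambda$, which suffices for their exponential bound. Theorem 1.1 covers both versions.

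**REMARK 1.2:** *why symmetry is not needed.* If Ottaviani's inequality is applied to $Z_n$ face by face, the level $\lambda$ is lowered $2d$ times. Symmetrization is one way to avoid this loss. Lemma 1.2 avoids it by halving a conditional probability at each face and leaving the level alone. The price is the condition $4P(A)<4^{-d}$, which holds whenever there is anything to prove.

## 2. A SHARPER EXPONENT

Using Chebyshev's inequality in place of (1.10) turns the factor $\frac12$ in the level into an additive correction. This leads to (2.2) below, which for $F\{R\}\le\frac12$ is the bound of Einmahl (1987, Inequality 2.5).

**THEOREM 2.1.** *For any $F$, any $n\in\mathbb N$, any rectangle $R$ with $F\{R\}>0$ and any $\lambda>0$,*

$$
P\big(\|U_n\|\ge\lambda+2^dF^{1/2}\{R\}\big)\le4^{d+1}P(|Z_n\{R\}|\ge\lambda).\tag{2.1}
$$

*Moreover, for $\varepsilon\in(0,1)$ there is a number $C(d,\varepsilon)$, depending on $d$ and $\varepsilon$ only, such that*

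$$
P(\|U_n\|\ge\lambda)\le C(d,\varepsilon)\exp\left(-\frac{(1-\varepsilon)\lambda^2}{2F\{R\}}\,\psi\Big(\frac{\lambda}{F\{R\}n^{1/2}}\Big)\right).\tag{2.2}
$$

PROOF. Put $b=2^dF^{1/2}\{R\}$ and $A=[\,|Z_n\{R\}|>\lambda\,]$. For $S\in\mathcal S_{2d}$, the variance of $Z_n\{R\setminus S\}$ is at most $F\{R\}$. On $[\,|Z_n\{S\}|>\lambda+b\,]$ we therefore have

$$
P(A^c\mid\mathcal F_S)\le P(|Z_n\{R\setminus S\}|>b)<F\{R\}/b^2=4^{-d}.
$$

Chebyshev's bound is strict here because the event is defined by a strict inequality and $F\{R\}>0$. Lemma 1.2 and (1.9) give $P(\|U_n\|>\lambda+b)\le4^{d+1}P(A)$, and left limits in $\lambda$ give (2.1).

For (2.2) take $C(d,\varepsilon)=\exp(2^{2d+1}/\varepsilon^2)$, which exceeds $2\cdot4^{d+1}$. If $\lambda<2b/\varepsilon$, the right side of (2.2) is at least $1$, since $\psi\le1$. Otherwise $\lambda\ge(1-\frac12\varepsilon)\lambda+b$, and we apply (2.1) at the level $(1-\frac12\varepsilon)\lambda$, followed by (1.5). The result follows because $(1-\frac12\varepsilon)^2\ge1-\varepsilon$ and $\psi$ is decreasing. Q.E.D.
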